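# The capacity of fine-grained experts: Router rank limits expressivity in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mixture-of-Experts (MoE) layer that activates $k$ of its $m$ experts has $\binom mk$ configurations. This count underlies the known separation between fine-grained and coarse-grained layers. We ask how many of these configurations a linear router can actually use. For Gaussian inputs, we prove that every top-$k$ router of rank $r$ sends almost all inputs to at most $\exp\big(\frac r2\log(1+2L/r)+o(L)\big)$ configurations, where $L=\log\binom mk$ and both $k$ and $m/k$ grow. The exponent is the capacity of a Gaussian channel, and it is optimal. As a consequence, we find the exact exponent of the granularity separation as a function of the rank. We also prove that top-$k$ routing cannot imitate grouped routing, even with polynomially more configurations.

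## 1 Introduction

Mixture-of-experts layers [SMM+17] let a network store many parameters while using few of them on each token. A router scores $m$ experts by linear functions of the token, and only the $k$ best experts are evaluated. The number $k$ is the **granularity** of the layer. Recent designs favor many small experts [DDZ+24, KLA+24], partly for a combinatorial reason: the active set can take $\binom mk$ values, called **configurations**.

Boix-Adsera and Rigollet [BR25] turned this reason into a separation theorem. In dimension $d\gtrsim k\log^2m$, they construct a layer that cannot be approximated by layers with the same number of active parameters and fewer than $c\binom mk^{0.99}$ configurations. Their construction starts from a router that spreads the inputs nearly evenly over the configurations. This leads to a question about the router itself:

> *How many of its configurations can a linear top-$k$ router actually use?*

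The answer depends on the **rank** $r$ of the router, which is the dimension spanned by its routing vectors. The rank is at most $d$, and recent architectures make it much smaller in order to afford more experts [Boi25, WGB26].

Using a configuration is different from being able to reach it. Rank $2k$ already makes every configuration reachable [Gal63]: take routing vectors $(j,j^2,\dots,j^{2k})$, and select $S$ by feeding in the nonconstant coefficients of $-\prod_{i\in S}(z-i)^2$. Counting nonempty routing regions therefore gives no bound once $r\ge 2k$. Approximation error depends instead on how many regions are needed to cover most of the probability.

**Our contribution.** We show that all linear top-$k$ routers obey the same limit, given by Shannon's formula.

**Informal Theorem 1.1** (Capacity of top-$k$ routing). *Let the inputs be Gaussian, let $k\to\infty$ and $m/k\to\infty$, and let $r$ be arbitrary. Put*
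$$L=\log\binom mk,\qquad \mathrm{Cap}=\frac r2\log\Big(1+\frac{2L}{r}\Big).$$
*Every top-$k$ router of rank $r$ sends all but $o(1)$ of the inputs to at most $e^{\mathrm{Cap}+o(L)}$ configurations. Hence every layer built on it agrees, on all but $o(1)$ of the inputs, with a layer of granularity one that has this many experts and the same number of active parameters. Some layers of rank $r$ cannot be approximated with fewer than $e^{\mathrm{Cap}-o(L)}$ configurations.*

The main result is the upper bound. It allows arbitrary routing vectors and biases, so it covers trained routers as well as random ones. Table 1 shows the resulting exponent. In this limit, using $\binom mk^{1-o(1)}$ configurations is possible exactly when $r/(k\log(m/k))\to\infty$. The exponent $0.99$ of [BR25] is reached at $r\approx 99L$.

| $r/L$ | 0.1 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\mathrm{Cap}/L$ | 0.15 | 0.40 | 0.55 | 0.69 | 0.91 | 0.99 |

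*Table 1: The best router of rank $r$ uses $\binom mk^{\mathrm{Cap}/L+o(1)}$ configurations.*

The limit comes from making all experts compete in one ranking. At rank $2k$, a top-$k$ router uses only $\binom mk^{o(1)}$ configurations. A router that picks one expert from each of $k$ groups can use $\binom mk^{1-o(1)}$ at the same rank. Theorem 3.5 turns this gap into a separation between the two architectures.

**Proof ingredients.** The central step is a noise-stability theorem that does not involve the rank. If a fraction $t$ of the variance of the token is replaced by noise, then the noisy token determines the original configuration up to $tL+o(L)$ nats. On the other hand, the entropy power inequality shows that a partition of $\mathbb R^r$ into many small regions is sensitive to noise. Comparing the two statements for small $t$ gives Shannon's formula.

Stability is difficult because the cutoff score depends on the token, and the routing vectors may cluster at many scales. We compare a random sample of experts with a pivot expert, which partitions the space into convex cells. We then prove a differential inequality in the sampling rate that links the entropy of this partition to the barycenters of its cells. It forces a rate at which the barycenters account for nearly all of the entropy. Information carried by barycenters survives noise.

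### 1.1 Discussion and related work

The closest work is [BR25], whose model we adopt and whose expert constructions we adapt. It gives a sufficient dimension for a separation, but no limit on what a router of smaller rank can do. We do not rely on its lemmas.

Wong, Goel and Boix-Adserà [WGB26] study low-rank routers. They show that rank $O(k^2\log(m/k))$ suffices to reach every configuration with margin $\Omega(k^{-1/2})$. They also show that at most $(1+2/\zeta)^r$ configurations can be reached with margin $\zeta$. Our bound needs no margin and has the sharp exponent. They further prove that rank $\log_2m$ suffices to balance the loads of individual experts on Gaussian inputs. Our theorem shows that such a router uses only $\binom mk^{o(1)}$ combinations of experts when $k$ and $m/k$ are large. Su et al. [STGL26] measure MoE expressivity by counting linear regions, without weighting them by probability. Wang et al. [WZZ+26] report empirical gains from routing independently in several subspaces.

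The proof borrows several ideas. Adding noise and applying the entropy power inequality is a classical route to converses [Ber74]. Sampled pivots come from [FR75], and subsampling an arrangement of hyperplanes comes from [CS89]. Averaging to find a good amount of revealed information resembles the pinning argument of [Mon08]. Decomposing a measure into nearly shifted Gaussians is a theme of [Eld18]. The router in our lower bound is a random code, analyzed in the spirit of sparse regression codes [VJT14]. To our knowledge, the stability theorem and the capacity bound for arbitrary routers are new.

## 2 Notation and preliminaries

**Notation.** Logarithms are natural. The positive constants $C,c$ may change between lines and are universal unless stated otherwise. The input is $x\sim\gamma=N(0,I_d)$, with density $\varphi$. The barycenter of a set $A$ of positive measure is $\mu_A=\mathbb E[x\mid x\in A]$. We write $H$, $h$ and $h_2$ for discrete, differential and binary entropy. Conditioning on a set $E$ means conditioning on the event $x\in E$.

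We assume $k\ge2$ and $m\ge3k$, and put
$$\ell=\log\frac mk,\qquad \eta=\frac1{\log k}+\frac1{\sqrt\ell}.$$
With $L$ and $\mathrm{Cap}$ as above, we have
$$\ell\ge1,\qquad k\ell\le L\le k(\ell+1),\qquad k\le\eta L,\qquad L-L^2/r\le \mathrm{Cap}\le L .$$

**Mixture of Experts architecture.** A top-$k$ router consists of pairwise distinct affine scores $s_j(x)=\langle v_j,x\rangle+b_j$ for $j\in[m]$. Its rank is $\dim\operatorname{span}\{v_j\}$. Each $k$-set $S\subseteq[m]$ has a region
$$U_S=\{x: s_i(x)>s_j(x)\text{ for all } i\in S,\ j\notin S\}.$$
Almost every $x$ lies in exactly one region, whose label we call $S(x)$. An $(m,k,w,d)$-MoE with activation $\sigma$ computes
$$f(x)=g_{S(x)}(x),\qquad g_S=\sum_{j\in S}g_j,\qquad g_j(x)=A_j\sigma(B_j^\top x),\qquad A_j,B_j\in\mathbb R^{d\times w}.$$
This is the model of [BR25], with biases allowed in the router. As there, the active parameter count $2kwd$ excludes the router. A layer is **normalized** if $\mathbb E\max_S\|g_S(x)\|^4\le1$.

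**Remark 2.1** (Other inputs). The scores can absorb an invertible affine map, so our upper bound holds for every nondegenerate Gaussian input. For a mixture of $n$ such Gaussians, the bound is multiplied by $n$. For routers without biases, all rotationally invariant laws with no atom at the origin give the same probabilities to the regions.

## 3 Capacity of top-$k$ routing in MoE layers

We first prove the upper bound. We then show that it is attained, and finally that grouped routing escapes it.

### 3.1 Upper bound for every router

**Theorem 3.1** (Capacity; upper bound). *There is a universal constant $C$ such that, for every top-$k$ router of rank at most $r$ and every $\delta\in(0,1]$,*
$$\mathbb P\Big[\gamma(U_{S(x)})\le e^{-\mathrm{Cap}-\delta L}\Big]\le \frac{C\eta}{\delta^2}.$$

At most $e^{\mathrm{Cap}+\delta L}$ regions have mass above this threshold. Taking $\delta=\eta^{1/3}$ gives the first claim of Informal Theorem 1.1. The second claim is the following corollary.

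**Corollary 3.2** (Simulation at granularity one). *Let $f$ be an $(m,k,w,d)$-MoE with any activation and router rank at most $r$, and let $\delta\in(0,1]$. There is an $(m',1,kw,d)$-MoE $f'$ with $m'\le e^{\mathrm{Cap}+\delta L}$ and $\mathbb P[f(x)\ne f'(x)]\le C\eta/\delta^2$. If $f$ is normalized, then $\mathbb E\|f(x)-f'(x)\|^2\le C\sqrt\eta/\delta$.*

*Proof.* For each $S$ with $\gamma(U_S)>e^{-\mathrm{Cap}-\delta L}$, give $f'$ the expert $g_S$ with score $\sum_{j\in S}s_j$. If there is no such $S$, use one arbitrary configuration. On $U_S$ the score of $S$ is the unique largest, so $f'=f$ there. The last claim follows from Cauchy–Schwarz and $\|f-f'\|\le2\max_S\|g_S\|$. ∎

The main ingredient of Theorem 3.1 is the next result. For $t\in(0,1)$, define the noisy token
$$y=\sqrt{1-t}\,x+\sqrt t\,\xi,\qquad \xi\sim\gamma\text{ independent of }x.$$

**Theorem 3.3** (Noise stability of top-$k$ routing). *For every top-$k$ router in any dimension, every $t\in(0,1)$ and every measurable $E$ with $\gamma(E)>0$,*
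$$H(S(x)\mid y,E)\le tL+\frac{C\eta L}{\gamma(E)}.$$

*Proof sketch.* For a finite partition $\mathcal P$ of $\mathbb R^d$, define
$$H(\mathcal P)=\sum_{U\in\mathcal P}\gamma(U)\log\frac1{\gamma(U)},\qquad M(\mathcal P)=\sum_{U\in\mathcal P}\gamma(U)\|\mu_U\|^2,\qquad \Delta=H-\frac M2. \tag{3.1}$$
The deficit $\Delta$ is nonnegative, and the entropy of the cell given $y$ is at most $tH+\Delta$. Sample experts at rate $p$, and record which of them beat a pivot placed near position $k$ in the ranking. The expected value $\Phi(p)$ of $H+M/2$ for this partition satisfies
$$p\,\Phi'(p)\le\Phi(p)-\mathbb E\Delta+5pk\sqrt\ell .$$
Thus a large deficit makes $\Phi(p)/p$ decrease. This ratio is nonnegative and is $O(L)$ at $p=k^{-1/3}$, so some larger rate has $\mathbb E\Delta=O(\eta pL)$. Shearer's inequality transfers the resulting bound from the sample to all experts. Appendix A gives the full proof.

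We also use the entropy power inequality [CT06]: independent random vectors $X,Z\in\mathbb R^r$ with finite differential entropies and second moments satisfy $e^{2h(X+Z)/r}\ge e^{2h(X)/r}+e^{2h(Z)/r}$.

*Proof of Theorem 3.1.* The scores depend on at most $r$ orthonormal coordinates of $x$, so we may take $d=r$. Let $E$ be the union of the regions of mass at most $e^{-\mathrm{Cap}-\delta L}$, and suppose that $\alpha=\gamma(E)>0$. Write $S=S(x)$ and
$$R=\mathbb E\Big[\log\frac1{\gamma(U_S)}\,\Big|\,E\Big]=H(S\mid E)+\log\frac1\alpha .$$
By the choice of $E$, we have $R\ge\mathrm{Cap}+\delta L$.

If $r>L^{3/2}$, then $\mathrm{Cap}\ge L-\sqrt L$. Since $H(S\mid E)\le L$, we get $\delta L\le\sqrt L+1/\alpha\le 2\sqrt L/\alpha$. Hence $\alpha\le2\eta/\delta$, as required. From now on, assume $r\le L^{3/2}$.

Put $h_0=\frac r2\log(2\pi e)$, $\beta=\frac12(\mathbb E[\|x\|^2\mid E]-r)$ and $z=R-\beta$. Since $\|x\|^2$ has variance $2r$, Cauchy–Schwarz gives
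$$|\beta|+\log(1/\alpha)\le 2\sqrt r/\alpha\le C\eta L/\alpha. \tag{3.2}$$
Given $S$, the density of $x$ is $\varphi/\gamma(U_S)$ on $U_S$. Therefore $h(x\mid S,E)=h_0-z$. Apply the entropy power inequality to each region and average, using the convexity of $u\mapsto\log((1-t)e^u+t)$. This yields
$$h(y\mid S,E)\ge h_0+\frac r2\log\big((1-t)e^{-2z/r}+t\big).$$
Nonnegativity of relative entropy gives $h(y\mid E)\le-\mathbb E[\log\varphi(y)\mid E]=h_0+(1-t)\beta$. It follows that
$$
\begin{aligned}
H(S\mid y,E)&=H(S\mid E)-h(y\mid E)+h(y\mid S,E)\\
&\ge\frac r2\log\big(1-t+te^{2z/r}\big)+t\beta-\log\frac1\alpha .
\end{aligned}
$$
Let $\theta=C\eta/\alpha$ with $C$ large. By Theorem 3.3 and (3.2), we have $|\beta|\le\theta L$ and, for all $t\in(0,1)$,
$$1-t+te^{2z/r}\le e^{(t+\theta)\rho},\qquad\text{where }\rho=2L/r .$$
Using $e^u-1\le ue^u$, we obtain
$$e^{2z/r}\le1+\frac{e^{(t+\theta)\rho}-1}{t}\le e^{(t+\theta)\rho}\Big(1+\rho+\frac{\rho\theta}t\Big)\le(1+\rho)\,e^{(t+\theta+\theta/t)\rho}.$$
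That is, $z\le\mathrm{Cap}+(t+\theta+\theta/t)L$.

If $\theta\ge1$, then $\alpha\le C\eta$ and we are done. Otherwise, take $t=\sqrt\theta$ to get
$$\mathrm{Cap}+\delta L\le R=z+\beta\le\mathrm{Cap}+4\sqrt\theta\,L .$$
So $\theta\ge\delta^2/16$, which is the claimed bound on $\alpha$. ∎

### 3.2 Matching separation for constant, linear and ReLU activations

The exponent in Corollary 3.2 is optimal for each of the activations $\sigma(u)=1$, $\sigma(u)=u$ and $\sigma(u)=\max(0,u)$.

**Theorem 3.4** (Capacity; lower bound). *For every $\delta\in(0,1)$ there are $K_0,c>0$ such that the following holds whenever $k,m/k\ge K_0$ and $1\le r\le d$. Suppose that either*

1. *$\sigma$ is constant, or*
2. *$\sigma$ is linear or ReLU, $w\ge K_0\ell$ and $d\ge K_0kw$.*

*Then there is a normalized $(m,k,w,d)$-MoE $f$, whose router has no biases and rank at most $r$, with the following property. Every $(m',k',w',d)$-MoE $f'$ with $k'w'\le kw$ and $\binom{m'}{k'}\le e^{\mathrm{Cap}-\delta L}$ satisfies*
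$$\mathbb E\|f(x)-f'(x)\|^2\ge c\ge c\,\mathbb E\|f(x)\|^2 .$$

The router has independent Gaussian vectors. A typical input then lies in a narrow cone around the sum of any large subset of its active routing vectors. Each cone has mass about $e^{-\mathrm{Cap}}$, so a smaller collection of short lists cannot predict most of the active set. We choose the experts so that each configuration of $f'$ can imitate only a short list of them. The proof is in Appendix B.

### 3.3 Separation between grouped and top-$k$ routing

A **grouped layer** splits its $m$ experts into $k$ equal groups and activates the best-scoring expert of each group. It has the same parameter counts and granularity as an $(m,k,w,d)$-MoE, and it has only $(m/k)^k\le\binom mk$ configurations.

**Theorem 3.5** (Benefits of grouping). *There is a universal $c>0$ such that for every $\kappa\ge1$ there is a $K_0$ with the following property. Let $k,m/k\ge K_0$ be integers, let $d\ge L$, and assume condition 1 or 2 of Theorem 3.4. Then some normalized grouped layer $f$ with parameters $(m,k,w,d)$ satisfies $\mathbb E\|f(x)-f'(x)\|^2\ge c$ for every $(m',k',w',d)$-MoE $f'$, of any router rank, such that*
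$$k'\ge K_0,\qquad m'/k'\ge K_0,\qquad k'w'\le kw,\qquad \binom{m'}{k'}\le\binom mk^{\kappa}.$$

The grouped router reads only $2k$ coordinates. Once the other coordinates are fixed, the router of $f'$ becomes a router with biases and rank at most $2k$. Theorem 3.1 then shows that it uses too few configurations. The proof is in Appendix B.

## 4 Limitations and future directions

Our results are asymptotic. The error $\eta$ decays slowly and we have not computed the constants, so Table 1 is not a numerical prediction for deployed models. Both limits in Informal Theorem 1.1 are needed. For $k=1$, rank two suffices to use all $m$ configurations equally. For $m=3k$, orthonormal routing vectors use all configurations equally at rank $m=O(L)$. Finding the capacity for fixed $k$, or for fixed $m/k$, remains open. When $r=o(L)$, we show that the exponent tends to zero but do not determine its rate.

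The proof uses Gaussian inputs and affine scores. Token distributions with sparse structure, such as those studied in [Boi25], may allow many more configurations. Softmax weights on the active experts do not affect Theorem 3.1, but the simulation in Corollary 3.2 assumes equal weights.

Finally, Theorem 3.5 concerns expressivity. Whether routing capacity contributes to the gains observed for grouped architectures is an empirical question that we have not tested.

## A Proof for noise stability, Theorem 3.3

The argument has four parts.

1. We bound the effect of cutting one convex cell by a hyperplane (A.1).
2. We sum this bound over the facets of a partition (A.2).
3. We build a partition with small deficit from the router (A.3).
4. We deduce noise stability from the small deficit (A.4).

We use two facts about log-concavity. Prékopa's theorem [Pré73] says that integrating out some variables of a log-concave function gives a log-concave function. Grünbaum's inequality [LV07, Lemma 5.4] says that a real random variable $Z$ with a log-concave density satisfies $\mathbb P[Z\ge\mathbb EZ]\ge1/e$.

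### A.1 Cutting one convex cell

Let $\gamma_u=N(u,I_d)$. For every set $A$ of positive measure, Jensen's inequality gives
$$\log\gamma_u(A)=\log\int_Ae^{\langle u,x\rangle-\|u\|^2/2}\,d\gamma\ \ge\ \log\gamma(A)+\langle\mu_A,u\rangle-\tfrac12\|u\|^2. \tag{A.1}$$

**Lemma A.1.** *If $K$ is convex and $A\subseteq K$ has positive measure, then $\frac12\|\mu_A-\mu_K\|^2\le\log(\gamma(K)/\gamma(A))$.*

*Proof.* By Prékopa's theorem, $u\mapsto\log\gamma_u(K)$ is concave. Its gradient at zero is $\mu_K$. Thus $\log\gamma_u(A)\le\log\gamma_u(K)\le\log\gamma(K)+\langle\mu_K,u\rangle$. Combine this with (A.1) at $u=\mu_A-\mu_K$. ∎

Taking $K=\mathbb R^d$ shows that every cell makes a nonnegative contribution to the deficit $\Delta$ in (3.1).

For a subset $F$ of a hyperplane, let $\operatorname{area}(F)$ be the surface integral of $\varphi$ over $F$. Define
$$\omega(q)=3q+2q\sqrt{\log(1/q)},\qquad \omega(0)=0.$$
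This function is nonnegative on $[0,1]$ and increasing on $[0,1/e]$. It is concave, because $q\sqrt{\log(1/q)}$ is the geometric mean of the concave functions $q$ and $q\log(1/q)$.

**Lemma A.2** (One cut). *Let $K$ be open and convex, and let $\nu$ be a unit vector. Suppose that $K^+=K\cap\{\langle\nu,x\rangle>\tau\}$ and $K^-=K\cap\{\langle\nu,x\rangle<\tau\}$ are nonempty. Let $\mu,\mu_+,\mu_-$ be the barycenters of $K,K^+,K^-$. Put $F=K\cap\{\langle\nu,x\rangle=\tau\}$ and $q=\gamma(K^+)/\gamma(K)$. Then*
$$h_2(q)+\frac q2\|\mu_+-\mu\|^2+\frac{1-q}2\|\mu_--\mu\|^2\le\frac{\operatorname{area}(F)}{\gamma(K)}\big(\tau-\langle\nu,\mu_-\rangle\big)+\omega(q).$$

*Proof.* By Prékopa's theorem, the function
$$\Psi(u,\tau')=\log\gamma_u\big(K\cap\{\langle\nu,x\rangle>\tau'\}\big)$$
is jointly concave. The area of the section of $K$ at level $\tau'$ is log-concave in $\tau'$ and positive near $\tau$, so it is continuous at $\tau$. Hence $\Psi$ has gradient $(\mu_+,-\operatorname{area}(F)/\gamma(K^+))$ at $(0,\tau)$, and it lies below its tangent plane there.

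Take $\tau'=\langle\nu,\mu\rangle$, $A=K\cap\{\langle\nu,x\rangle>\tau'\}$ and $u=\mu_A-\mu_+$. Bounding $\Psi(u,\tau')$ below by (A.1) and above by the tangent plane gives
$$\log\frac{\gamma(A)}{\gamma(K^+)}+\frac12\|\mu_A-\mu_+\|^2\le\frac{\operatorname{area}(F)}{\gamma(K^+)}(\tau-\tau'). \tag{A.2}$$
Write $\Lambda=\log(1/q)$. Grünbaum's inequality gives $\gamma(A)\ge\gamma(K)/e$, so the first term is at least $\Lambda-1$. Lemma A.1 gives $\|\mu_A-\mu\|\le\sqrt2$ and $\|\mu_+-\mu\|\le\sqrt{2\Lambda}$. Therefore
$$\tfrac12\|\mu_A-\mu_+\|^2\ge\tfrac12\|\mu_+-\mu\|^2-2\sqrt\Lambda .$$
Multiply (A.2) by $q$ and use $\tau'\ge\langle\nu,\mu_-\rangle$ to get
$$q\Lambda+\frac q2\|\mu_+-\mu\|^2\le\frac{\operatorname{area}(F)}{\gamma(K)}\big(\tau-\langle\nu,\mu_-\rangle\big)+q+2q\sqrt\Lambda .$$
The two remaining terms are each at most $q$, since Lemma A.1 gives
$$\frac{1-q}2\|\mu_--\mu\|^2\le(1-q)\log\frac1{1-q}\le q. \qquad\blacksquare$$

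### A.2 Summing over the facets of a partition

A *convex partition* is a finite partition of $\mathbb R^d$, up to a null set, into nonempty open convex polyhedra. We write $\operatorname{aff}F$ for the hyperplane containing a facet $F$.

**Lemma A.3.** *Every convex partition $\mathcal P$ satisfies*
$$M(\mathcal P)=\sum_{U\in\mathcal P}\ \sum_{F\text{ facet of }U}\operatorname{area}(F)\operatorname{dist}(\mu_U,\operatorname{aff}F).$$

*Proof.* Apply the divergence theorem on $U$ to the rapidly decaying field $(x-\mu_U)\varphi(x)$. Since $\mu_U\in U$, the outward flux is the inner sum above. The integral of the divergence is
$$d\cdot\gamma(U)-\int_U\|x\|^2\varphi(x)\,dx+\gamma(U)\|\mu_U\|^2 .$$
The first two terms cancel after summing over $U$. ∎

Let $\mathcal P_0$ be a convex partition. Call functions $Y_1,\dots,Y_m:\mathbb R^d\to\{0,1\}$ *cuts* of $\mathcal P_0$ if the following holds on each cell. Every $Y_j$ is, almost everywhere, either constant or the indicator of a half-space, and the nonconstant ones have distinct boundary hyperplanes. For $T\subseteq[m]$, let $\mathcal P_T$ be the convex partition obtained by refining $\mathcal P_0$ according to $Y_T=(Y_j)_{j\in T}$. Put $G(T)=H(\mathcal P_T)+\frac12M(\mathcal P_T)$.

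**Lemma A.4** (Many cuts). *For every $T\subseteq[m]$,*
$$\sum_{j\in T}\big[G(T)-G(T\setminus\{j\})\big]\le M(\mathcal P_T)+\sum_{j\in T}\omega\big(\mathbb P[Y_j=1]\big).$$

*Proof.* The difference $G(T)-G(T\setminus\{j\})$ is a sum over the cells $K\in\mathcal P_{T\setminus\{j\}}$ that $Y_j$ splits. Each contributes $\gamma(K)$ times the left side of Lemma A.2, with $K^+=K\cap\{Y_j=1\}$. This is at most
$$\operatorname{area}(F)\operatorname{dist}(\mu_{K^-},\operatorname{aff}F)+\gamma(K)\,\omega\big(\mathbb P[Y_j=1\mid K]\big).$$
Here $F$ is the relative interior of a facet of $K^-\in\mathcal P_T$. Because the hyperplanes are distinct, different pairs $(j,K)$ give different pairs $(K^-,F)$. By Lemma A.3, the first terms sum to at most $M(\mathcal P_T)$. For each $j$, the second terms sum to at most $\omega(\mathbb P[Y_j=1])$, since $\omega$ is nonnegative and concave. ∎

### A.3 Construction of a partition with small deficit

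Fix a router. We may assume that, for each $J\in[m]$, the hyperplanes $\{s_j=s_J\}$ with $v_j\ne v_J$ are distinct. Indeed, a coincidence imposes a nontrivial linear equation on the biases, so an arbitrarily small perturbation of the biases removes all coincidences. The probability that the perturbation changes $S(x)$ tends to zero. Since $S(x)$ takes finitely many values, the conditional entropy in Theorem 3.3 converges as well.

Set $a=\lceil k^{1/3}\rceil$ and $p_0=k^{-1/3}$. Since $\log m=\ell+\log k$,
$$\frac{a\log m}{p_0}\le\frac{CL}{\log k}. \tag{A.3}$$

**Construction of the pivot.** Let $Q\subseteq[m]$ contain each expert independently with probability $a/k$, independently of $(x,y)$. If $|Q|\ge a$, let $\mathcal P_0$ record the ordered list of the $a$ best-scoring members of $Q$. Let the pivot $J$ be the last member of this list, and put $Y_j=\mathbf 1\{s_j\ge s_J\}$. If $|Q|<a$, let $\mathcal P_0$ be trivial and put $Y_j=1$ for all $j$. In both cases, $\mathcal P_0$ is a convex partition with at most $m^a$ cells, and the $Y_j$ are cuts of it.

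Fix an $x$ with distinct scores. The set $\{j:Y_j=1\}$ consists of the $N$ best experts for some $N$. Scanning the experts in order of score shows that $N$ is distributed as $\min(Z,m)$, where $Z$ is the time of the $a$-th success in trials with success probability $a/k$. Since $\mathbb EZ=k$ and $\operatorname{Var}Z\le k^2/a$,
$$\mathbb E[N\mid x]\le k,\qquad \mathbb E\big[|N-k|\,\big|\,x\big]\le k/\sqrt a .$$

By concavity, $m$ bits whose expected sum is at most $n\le m/2$ have entropies summing to at most $mh_2(n/m)\le n\log(em/n)$. Apply this to $Y=(Y_1,\dots,Y_m)$, and then to the bits marking where $Y$ differs from the indicator of $S(x)$. For every $E$ of positive measure, we get
$$\sum_jH(Y_j\mid E)\le k(\ell+1),\qquad H(S(x)\mid Y,E)\le\frac k{\sqrt a}\big(\ell+1+\log\sqrt a\big)\le C\eta L. \tag{A.4}$$

**Construction of the sample.** Let $T$ contain each expert with probability $p$, independently of each other and of everything else. Write $\mathbb E_p$ for expectation over $(Q,T)$. We identify a partition with the random label of the cell containing $x$. Subadditivity of entropy and (A.4) give
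$$\mathbb E_pH(\mathcal P_T\mid E)\le a\log m+pk(\ell+1). \tag{A.5}$$

**Lemma A.5** (A good sampling rate). *There is a $p\in[p_0,1]$ with $\mathbb E_p\Delta(\mathcal P_T)\le C\eta pL$.*

*Proof.* Let $\Phi(p)=\mathbb E_pG(T)$, which is a polynomial in $p$. Differentiating the product measure gives the Margulis–Russo identity
$$p\,\Phi'(p)=\mathbb E_p\sum_{j\in T}\big[G(T)-G(T\setminus\{j\})\big].$$
Apply Lemma A.4 for each $(Q,T)$. By concavity of $\omega$ and $\mathbb EN\le k$, its last sum has expectation at most $pm\,\omega(k/m)\le5pk\sqrt\ell$. Since $M=G-\Delta$, we obtain
$$\Big(\frac{\Phi(p)}p\Big)'\le-\frac{\mathbb E_p\Delta(\mathcal P_T)}{p^2}+\frac{5k\sqrt\ell}p .$$
Integrate, and use $\Phi(1)\ge0$:
$$\int_{p_0}^1\frac{\mathbb E_p\Delta(\mathcal P_T)}p\,\frac{dp}p\le\frac{\Phi(p_0)}{p_0}+5k\sqrt\ell\,\log\frac1{p_0}.$$
We have $G\le2H$ because $\Delta\ge0$. Thus (A.3) and (A.5), with $E=\mathbb R^d$, give $\Phi(p_0)/p_0\le CL$. The measure $dp/p$ gives $[p_0,1]$ mass $\frac13\log k$. So some $p$ has $\mathbb E_p\Delta(\mathcal P_T)/p\le CL/\log k+5k\sqrt\ell\le C\eta L$. ∎

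### A.4 Proof of noise stability

**Lemma A.6** (Small deficit implies stability). *For every finite partition $\mathcal P$ and every $E$ with $\alpha=\gamma(E)>0$,*
$$H(\mathcal P\mid y,E)\le t\,H(\mathcal P\mid E)+\frac{\Delta(\mathcal P)+2}\alpha .$$

*Proof.* Let $A$ range over the sets $U\cap E$ of positive measure with $U\in\mathcal P$. Put $\pi_A=\gamma(A)/\alpha$ and
$$R=\sum_A\pi_A\log\frac1{\gamma(A)}=H(\mathcal P\mid E)+\log\frac1\alpha .$$
Let $D_A$ be the relative entropy, with respect to $\gamma$, of the law of $y$ given $x\in A$. Define $D_E$ in the same way. Then $I(\mathcal P;y\mid E)=\sum_A\pi_AD_A-D_E$.

Since $y\sim\gamma$, its law given $E$ has density at most $1/\alpha$ with respect to $\gamma$. Thus $D_E\le\log(1/\alpha)$. For a law with mean $u$, the relative entropy to $\gamma$ equals $\|u\|^2/2$ plus the relative entropy to $\gamma_u$. Thus $D_A\ge(1-t)\|\mu_A\|^2/2$. It follows that
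$$H(\mathcal P\mid y,E)\le R-\frac{1-t}2\sum_A\pi_A\|\mu_A\|^2=tR+(1-t)\sum_A\pi_A\Big[\log\frac1{\gamma(A)}-\frac{\|\mu_A\|^2}2\Big].$$
Let $\mathcal P'$ refine $\mathcal P$ by $\{E,E^c\}$. Every cell contributes a nonnegative amount to the deficit, so the last sum is at most $\Delta(\mathcal P')/\alpha$. The refinement raises $H$ by at most $\log2$ and does not lower $M$. Hence $\Delta(\mathcal P')\le\Delta(\mathcal P)+\log2$. Finally, use $\log(1/\alpha)\le1/\alpha$. ∎

*Proof of Theorem 3.3.* Let $p$ be given by Lemma A.5, and let $\alpha=\gamma(E)$. For fixed $Q$ and $T$, the chain rule gives
$$H(\mathcal P_T\mid y,E)\ge H(Y_T\mid\mathcal P_0,y,E)\ge\sum_{j\in T}H(Y_j\mid Y_1,\dots,Y_{j-1},\mathcal P_0,y,E).$$
The average of the right side over $T$ is $p\,H(Y\mid\mathcal P_0,y,E)$. This is Shearer's inequality. Since $Q$ is independent of $(x,y)$,
$$
\begin{aligned}
H(S(x)\mid y,E)&\le H(S(x)\mid Y,E)+a\log m+\mathbb E_QH(Y\mid\mathcal P_0,y,E)\\
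&\overset{(a)}\le C\eta L+\frac1p\,\mathbb E_pH(\mathcal P_T\mid y,E)\\
&\overset{(b)}\le C\eta L+t\Big(\frac{a\log m}{p_0}+k\ell+k\Big)+\frac1\alpha\Big(\frac{\mathbb E_p\Delta(\mathcal P_T)}p+\frac2{p_0}\Big)\\
&\overset{(c)}\le tL+\frac{C\eta L}\alpha .
\end{aligned}
$$
Step (a) uses (A.3), (A.4) and Shearer's inequality. Step (b) uses Lemma A.6 and (A.5). Step (c) uses Lemma A.5, (A.3) and $1/p_0\le k\le\eta L$. ∎

## B Proofs for the separations, Theorems 3.4 and 3.5

The argument has three parts.

1. We construct a router whose active set cannot be predicted by a few short lists (B.1).
2. We construct experts for which approximation requires such a prediction (B.2).
3. We combine these constructions (B.3).

A *list* is a subset of $[m]$ of size at most $18k$. We use the following standard estimates.

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
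- The Chernoff bound gives $\mathbb P[\chi^2_d\le\lambda d]\le(e\lambda)^{d/2}$ for $0<\lambda<1$.
- For $n\le d$, a $d\times n$ matrix with independent $N(0,1/d)$ entries has all singular values within $\sqrt{n/d}+u$ of $1$, except with probability $2e^{-du^2/2}$ [Ver12, Corollary 5.35].
- Every nonzero matrix $D$ satisfies $\mathbb P[\|Dx\|^2\le\frac12\|D\|_F^2]\le\exp(-\|D\|_F^2/(16\|D\|^2))$, by [LM00, Lemma 1].

### B.1 Construction of routing vectors

**Lemma B.1.** *Let $\delta\in(0,1)$ and $\epsilon=\delta/10$. Suppose that $k$ and $m/k$ are large in terms of $\delta$, and that $r\ge2\delta^2L$. There is a router on $\mathbb R^r$ without biases such that every family $\mathcal T$ of at most $e^{\mathrm{Cap}-\delta L}$ lists satisfies*
$$\mathbb P\big[\,|S(x)\setminus T|\le\epsilon k\text{ for some }T\in\mathcal T\,\big]\le1/4 .$$

*Proof.* Draw $v_1,\dots,v_m\sim N(0,I_r)$ independently. Write $v_F=\sum_{j\in F}v_j$ and $\rho=2L/r$. Call $x$ *good* if every $F\subseteq S(x)$ with $|F|\ge(1-\epsilon)k$ satisfies
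$$\cot\angle(v_F,x)\ge\sqrt{(1-3\epsilon)\rho}. \tag{B.1}$$

Fix $x\neq0$. The components of the $v_j$ along $x$ are independent standard Gaussians, and they determine $S(x)$. The number of them exceeding $\sqrt{2(1-\epsilon)\ell}$ is binomial with mean at least $cke^{\epsilon\ell}/\sqrt\ell\ge2k$. By Chebyshev's inequality, this number is at least $k$ except with probability $2/k$.

The components perpendicular to $x$ are independent of $S(x)$. So, except with probability $2^ke^{-2k}$, all $F\subseteq S(x)$ have $\|v_F^\perp\|\le\sqrt{|F|}(\sqrt r+2\sqrt k)$. On these two events, the angle in (B.1) is acute and
$$\cot^2\angle(v_F,x)\ge\frac{2(1-\epsilon)^2k\ell}{(\sqrt r+2\sqrt k)^2}\ge(1-3\epsilon)\rho .$$
The last step holds for large $\ell$, because $k/r\le1/(2\delta^2\ell)$ and $L\le k(\ell+1)$. By Fubini's theorem, we can fix distinct routing vectors for which $x$ is good with probability at least $7/8$.

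Now fix $F$, and split $x$ into its components along and perpendicular to $v_F$. The Gaussian tail bound shows that (B.1) has probability at most
$$\mathbb E\,e^{-(1-3\epsilon)\rho\chi^2_{r-1}/2}=\big(1+(1-3\epsilon)\rho\big)^{-(r-1)/2}\le e^{-(1-3\epsilon)(1-1/r)\mathrm{Cap}}\le e^{-\mathrm{Cap}+4\epsilon L}.$$
If $x$ is good and $|S(x)\setminus T|\le\epsilon k$, then (B.1) holds for $F=S(x)\cap T$. There are at most $2^{18k}|\mathcal T|$ possible sets $F$. So the probability in the lemma is at most $1/8+2^{18k}e^{-0.6\delta L}\le1/4$. ∎

### B.2 Construction of experts

The next lemma adapts the packing and subspace arguments of [BR25].

**Lemma B.2.** *Let $\epsilon\in(0,1)$ and $\kappa\ge1$. Suppose either that $\sigma$ is constant and $d\ge\epsilon^2L$, or that $\sigma$ is linear or ReLU, $w\ge C\kappa\ell/\epsilon$ and $d\ge Ckw$. There are experts $g_1,\dots,g_m$ of width $w$, with $\mathbb E\max_S\|g_S(x)\|^4\le1$, that have the following property.*

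*Let $f'$ be an MoE with $k'w'\le kw$ and at most $e^{\kappa L}$ configurations, and let $S'(x)$ be its active set. One can assign a list $T(S')$ to each configuration $S'$ so that, with probability at least $3/4$,*
$$\|g_S(x)-f'(x)\|^2\ge c_\epsilon\quad\text{for all $k$-sets $S$ with }|S\setminus T(S'(x))|>\epsilon k.$$
*Here $c_\epsilon>0$ depends only on $\epsilon$.*

*Proof.* **Constant activation.** Draw independent constants $g_j\sim N(0,I_d/(kd))$. Each $k$-set satisfies $\|g_S\|\le1+2/\epsilon$, except with probability $e^{-2L}$. Put $\lambda=e^{-1-6/\epsilon^2}$. Each pair of $k$-sets with $|S\setminus T|>\epsilon k$ satisfies $\|g_S-g_T\|^2\ge2\epsilon\lambda$, except with probability $(e\lambda)^{d/2}\le e^{-3L}$. By a union bound, we can fix experts for which all these inequalities hold.

On the region of $S'$, the layer $f'$ outputs a constant $o$. Let $T=T(S')$ be a $k$-set minimizing $\|g_T-o\|$. Then $\|g_S-o\|\ge\frac12\|g_S-g_T\|$ for every $S$. Dividing the experts by $1+2/\epsilon$ gives the normalization.

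**Linear or ReLU activation.** Put $n=\lfloor w/2\rfloor\ge w/3$. Draw $V_j\in\mathbb R^{d\times n}$ with independent $N(0,1/d)$ entries, and let $V_T$ concatenate the $V_j$ for $j\in T$. Every set of at most $19k$ experts lies in a union of nineteen $k$-sets, and there are at most $e^{19L}$ such unions. The hypotheses make $d$ a large multiple of both $kn$ and $L$. So we can fix the matrices such that all squared singular values of $V_T$ lie in $[1/2,3/2]$ whenever $|T|\le19k$.

Let $g_j(x)=V_jV_j^\top x$. This takes $n$ linear neurons or $2n$ ReLU neurons. Each $\|g_S(x)\|$ is $\frac32$-Lipschitz and has mean at most $\frac32\sqrt{kn}$. Concentration and a union bound show that $\max_S\|g_S(x)\|$ has $L^4$ norm at most $C(\sqrt{kn}+\sqrt L)\le C\sqrt{kn}$.

On the region of $S'$, the output of $f'$ lies in a subspace of dimension at most $k'w'\le3kn$. Let $P$ be the orthogonal projection onto this subspace, and define
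$$T(S')=\{j:\|PV_j\|_F^2\ge n/4\}.$$
This set is a list. Otherwise, a subset $T$ of size $18k+1$ would give the contradiction $(18k+1)n/4\le\|PV_T\|_F^2\le\frac32\cdot3kn$.

Suppose that $|S\setminus T(S')|>\epsilon k$, and put $D=(I-P)V_SV_S^\top$. Each $j\notin T(S')$ has $\|(I-P)V_j\|_F^2\ge n/4$. Therefore
$$\|D\|\le\tfrac32,\qquad\|D\|_F^2\ge\tfrac12\|(I-P)V_S\|_F^2\ge\epsilon kn/8 .$$
It follows that $\|Dx\|^2\ge\epsilon kn/16$, except with probability $e^{-\epsilon kn/288}$. There are at most $e^{(\kappa+1)L}$ pairs $(S,S')$. By the assumption on $w$, all these bounds hold together with probability at least $3/4$. On the region of $S'$, we have $\|g_S(x)-f'(x)\|\ge\|Dx\|$. Dividing the experts by $C\sqrt{kn}$ completes the proof. ∎

### B.3 Proofs of the separations

Use the experts of Lemma B.2 in a layer $f(x)=g_{S(x)}(x)$. If
$$\mathbb P\big[\,|S(x)\setminus T(S'(x))|\le\epsilon k\,\big]\le1/4, \tag{B.2}$$
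then $\|f(x)-f'(x)\|^2\ge c_\epsilon$ with probability at least $1/2$. It therefore suffices to verify (B.2) for each theorem.

*Proof of Theorem 3.4.* If $\mathrm{Cap}<\delta L$, then no $f'$ qualifies. Otherwise, $\rho=2L/r$ satisfies $\delta\le\log(1+\rho)/\rho\le\rho^{-1/2}$, so $d\ge r\ge2\delta^2L$. Apply Lemma B.2 with $\epsilon=\delta/10$ and $\kappa=1$. Use the router of Lemma B.1 on the first $r$ coordinates. There are at most $e^{\mathrm{Cap}-\delta L}$ lists $T(S')$, so Lemma B.1 gives (B.2). ∎

*Proof of Theorem 3.5.* Apply Lemma B.2 with $\epsilon=1/2$. Give the $i$-th group $m/k$ equally spaced unit routing vectors in the plane of coordinates $2i-1$ and $2i$. The $k$ choices are then independent and uniform, and they depend only on the first $2k$ coordinates. For every list $T$, a union bound over its subsets gives
$$\mathbb P\big[|S(x)\cap T|\ge k/2\big]\le2^{18k}e^{-k\ell/2}. \tag{B.3}$$

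Condition on the other $d-2k$ coordinates. This does not change (B.3). Almost surely, the scores of $f'$ remain pairwise distinct and form a top-$k'$ router of rank at most $2k$. Since $L'=\log\binom{m'}{k'}\le\kappa L$, its capacity is
$$k\log(1+L'/k)\le k\log(1+2\kappa\ell)\le L/8$$
for large $K_0$. Apply Theorem 3.1 to this router with $\delta=1/(8\kappa)$. For large $K_0$, a family of at most $e^{L/4}$ configurations has conditional probability at least $7/8$. Applying (B.3) to the lists of these configurations gives
$$\mathbb P\big[\,|S(x)\setminus T(S'(x))|\le k/2\ \big|\ x_{2k+1},\dots,x_d\big]\le\tfrac18+e^{L/4}\,2^{18k}e^{-k\ell/2}\le\tfrac14 .$$
Averaging over the conditioned coordinates proves (B.2). ∎
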